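# Generating Diffusions from Coordinates That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowell, Krach and Teichmann (2025) turn Neural Jump ODEs into generative models for Itô processes that are observed irregularly and incompletely. Their condition on missing values asks only that each coordinate be observed with positive probability. It therefore allows every training path to lack some coordinate throughout. We determine what any generative method can achieve in this case.

In the worst case the task is impossible: two smooth, uniformly elliptic diffusions can have mutually singular laws and identically distributed training sets. Such examples are exceptional. A generic diffusion is determined by the laws of its one-dimensional coordinate processes, even if no two coordinates are ever recorded on the same path.

The number of paths needed is, however, exponential. On every ball of $\beta$-smooth coefficients, every method trained on $N$ paths has worst-case Wasserstein error at least of order $(\log N)^{-\beta-3}$. Near a generic periodic model we attain the order $(\log N)^{-\beta+\beta_0}$, where $\beta_0$ depends only on the dimension.

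## 1 Introduction

Let $X=(X^1,\dots,X^d)$, with $d\ge2$, solve
$$dX_t=\mu_t(X_t)\,dt+\Sigma_t(X_t)^{1/2}\,dW_t,\qquad X_0=0,\quad t\in[0,T], \tag{1}$$
where $\mu$ and $\Sigma$ are unknown. The task is to generate new paths of $X$ from discrete observations of $N$ independent copies.

Crowell, Krach and Teichmann (2025), henceforth CKT, learn the coefficients with Neural Jump ODEs (NJODEs) and then run an Euler scheme. Missing values are described by masks, and Assumption 2 of CKT places no restriction on the dependence between masks at different times. In particular, the mask may be *frozen*, so that each path shows the same proper subset of the coordinates at all its observation times. This happens when data are pooled from sites that record different variables.

Theorem 6.3 of CKT identifies the limit of the generated laws under an additional hypothesis on that limit. It builds on their Corollary 4.5, where the coefficients are measurable with respect to the observed information. We ask whether these conditions can be removed, and whether a rate can be added, for the NJODE or for any other method.

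**Indistinguishable models.** Theorem 3.1 gives two pairs of diffusions whose $(d-1)$-dimensional coordinate processes all agree in law. No method is therefore consistent on the whole class allowed by Assumptions 1′ and 2–5 of CKT.

**Recovering the joint law.** One might expect this failure to be typical, since the marginals of a random vector leave its copula free. For diffusions it is not (Theorem 4.1).

The quadratic variation of $X^j$ reveals $\Sigma^{jj}_t(X_t)$, and further covariations reveal further functions of the hidden state. Generically these functions provide local coordinates, so $X^j$ alone describes the whole state space, in a chart of its own. The charts obtained from different coordinates must then be matched without paired observations.

We match them through the curvature of the Riemannian metric $\Sigma_t^{-1}$. A vector $\Psi$ of curvature invariants takes the same value in every chart, and generically it labels the points uniquely. The law of $X^j$ then determines both the law of $\Psi(X)$ and the function that expresses $X^j$ through $\Psi(X)$. A variant of the argument covers gradient drifts with $\Sigma=I$, where quadratic variation reveals nothing.

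**The number of training paths.** Let $\mathcal R_N$ be the minimax Wasserstein error over a ball of $\beta$-smooth periodic coefficients. Theorems 5.1 and 6.1 give
$$c\,(\log N)^{-\beta-3}\le \mathcal R_N\le C\,(\log N)^{-\beta+\beta_0(d)}.$$
The lower bound holds on every ball, even if each path lacks only one coordinate. The upper bound holds on small balls around an open dense set of centres, even if each path shows only one coordinate. Accuracy $\varepsilon$ thus takes $\exp(\varepsilon^{-1/(\beta+O(1))})$ paths.

**Scope.** The constant $\beta_0(d)$ is large and we have not optimised it. Our estimator is a minimum-distance procedure, not an NJODE, and we make no claim about its running time. We leave open whether generic identifiability holds within the class of constant $\Sigma$ and non-gradient drifts.

### 1.1 Related Work

For scalar diffusions observed at random times, the minimax rates are polynomial (Chorowski and Trabs, 2016). Trajectory inference studies a problem complementary to ours, in which all coordinates are seen together but different times are unpaired (Lavenant et al., 2024). Markov copulae construct different joint laws with the same Markovian coordinates (Bielecki et al., 2008). Theorem 4.1 shows that a generic diffusion leaves no such freedom.

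Reconstructing a generic deterministic system from one output, up to a change of variables, goes back to Takens (1981) and Aeyels (1981). Lemma 4.4 is the usual transversality argument of that theory. Hijab (1983) studies realizations of nonlinear stochastic systems. Quadratic variation is used as an exact observation in filtering by Crisan et al. (2009), and commutators with the observation function appear in the estimation algebra of Brockett and Clark (1980).

Singer and Coifman (2008) use local covariances as a chart-independent metric, and Komar (1958) uses curvature scalars as coordinates. Closest to our matching step, Syrota et al. (2026) align unpaired representations of a space that has no symmetries. There each view represents the whole latent space. Here each view is a single coordinate. To our knowledge, neither generic identifiability nor minimax rates were known in this setting.

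Our first example combines the drift of Föllmer (1985) with a classical construction of $(d-1)$-wise independent variables, in the spirit of Föllmer et al. (2000). The logarithmic rates are analogous to those of supersmooth deconvolution (Fan, 1991).

### 1.2 Outline of the Work

Section 2 fixes the setting and Section 3 gives the examples. Section 4 proves generic identifiability. Section 5 proves the lower bound, and Section 6 constructs a generator that nearly attains it.

## 2 Problem Setting

### 2.1 Models

A *model* is a pair $\theta=(\mu,\Sigma)$ on $[0,T]\times\mathbb R^d$ that is bounded together with all its derivatives, with $\Sigma$ symmetric and uniformly positive definite. Every model satisfies Assumption 1′ of CKT. The set $\Theta$ of models carries the topology of uniform convergence of each derivative. We use three subclasses:

- $\Theta_{\rm aut}$ consists of the models that do not depend on $t$.
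- $\Theta_{\rm per}$ consists of the models that are $2\pi$-periodic in each $x_i$.
- $\Theta_\nabla$ consists of the models with $\Sigma=I$ and $\mu=\nabla U(x)$.

All four classes are Baire spaces. Objects belonging to a second model $\tilde\theta$ carry a tilde. We write $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and, for an integer $\beta\geq 1$,
$$\|u\|_\beta=\max_{2l+|\alpha|\le\beta}\|\partial_t^l\partial_x^\alpha u\|_\infty .$$

### 2.2 Observation Framework

A training sample consists of times $0<t_1<\dots<t_n\le T$, a mask $M\in\{0,1\}^d$, and the values $X^j_{t_k}$ for those $j$ with $M_j=1$. The joint law of the times and the mask is fixed and known.

**Assumption 1.** The process, the times and the mask are independent. We have $\mathbb P(M_j=1)>0$ for every $j$, and $M\ne(1,\dots,1)$ almost surely. Any finite family of open subintervals of $[0,T]$ is, with positive probability, such that each interval contains an observation time.

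With the observation times of Example 4.2 of CKT, this framework satisfies their Assumptions 2–5.

The law of a sample depends on $\theta$ only through the laws of the $(d-1)$-dimensional coordinate processes. Conversely, it determines the law of each $X^j$. To see this, condition on $M_j=1$ and on observations near prescribed times, and use the continuity of the paths.

For the rates we add the following condition, which holds for Poisson times.

**Assumption 2.**

(i) $\mathbb E[e^{an}]<\infty$ for some $a>0$.

(ii) There is a constant $C$ such that any $\ell$ disjoint subintervals of $[0,T]$ of length $\gamma\le1/2$ all contain an observation time with probability at least $\gamma^{C\ell}$.

Let $\mathcal W$ be the 1-Wasserstein distance on $L^2([0,T];\mathbb R^d)$. For a set $\mathcal B$ of models, put
$$\mathcal R_N(\mathcal B)=\inf_{\hat{\mathbb P}}\ \sup_{\theta\in\mathcal B}\ \mathbb E^\theta\big[\mathcal W(\hat{\mathbb P},\operatorname{Law}^\theta(X))\big].$$
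The infimum runs over all, possibly randomised, maps from $N$ independent samples to path laws.

### 2.3 Notation and Standard Facts

Let $L=\mu\cdot\nabla+\frac12\Sigma:\nabla^2$ and $\mathcal L=\partial_t+L$. Let $P_{s,t}$ be the transition operators, and put $S_hu(t,x)=P_{t,t+h}[u(t+h,\cdot)](x)$. We identify functions with multiplication operators. Then
$$\Gamma(f,g):=\nabla f^\top\Sigma\nabla g=[[\mathcal L,f],g]. \tag{2}$$

We use three standard facts (Kunita, 1990, Ch. 4; Friedman, 1964, Ch. 9). For each $k$, their constants depend only on $d$, $T$, the ellipticity, and bounds on finitely many derivatives of the coefficients.

- **(F1)** The operators $S_h$ and $P_{s,t}$ are uniformly bounded on $C^k$, in $(t,x)$ and in $x$ respectively. Moreover, $\partial_hS_hu=S_h\mathcal Lu$.
- **(F2)** $\|P_{s,t}f\|_{C^k}\le C(t-s)^{-k/2}\|f\|_\infty$.
- **(F3)** Suppose the coefficients are complex, bounded and Lipschitz, and $\operatorname{Re}\Sigma$ is uniformly positive definite. Then Levi's parametrix series converges to a fundamental solution, uniformly over such coefficients with common bounds, and
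$$|p_{s,t}(x,y)|\le C(t-s)^{-d/2}e^{-c|x-y|^2/(t-s)}.$$

## 3 Models That the Training Set Cannot Distinguish

**Theorem 3.1.** *Let $d\ge2$ and $\varepsilon>0$.*

*(a) There is a model with $\Sigma=I$ in which any $d-1$ coordinates form a standard Brownian motion, while the law of $X$ is at total variation distance at least $1-\varepsilon$ from Wiener measure.*

*(b) There are two driftless models in $\Theta_{\rm aut}\cap\Theta_{\rm per}$ whose laws are mutually singular, while their $(d-1)$-dimensional coordinate processes agree in law.*

*Under Assumption 1, the two models of each pair produce identically distributed training sets.*

*Proof.* (a) Let $F$ be the distribution function of $N(0,T)$. Let $g>0$ be smooth and 1-periodic, with mean one. For a Brownian motion $B$, put
$$f(x)=g\Big(\sum_iF(x_i)\Big),\qquad h(t,x)=\mathbb E[f(x+B_{T-t})].$$
The drift $\nabla\log h$ defines a model. By Girsanov's theorem, its law has density $f(B_T)$ with respect to Wiener measure.

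Given all coordinates except the $i$-th, the variable $F(B^i_T)$ is uniform, so the density has conditional mean one. This proves the claim on the marginals. The total variation distance is $\frac12\int_0^1|g-1|$, which is close to one if $g$ is concentrated.

(b) Take
$$\Sigma^\pm(x)=I\pm\tfrac12(e_1e_2^\top+e_2e_1^\top)\prod_{i\ge3}\sin x_i .$$
Changing the sign of any one coordinate turns each of the two models into the other. Hence the remaining coordinates have the same joint law in both.

The laws are singular because $d[X^1,X^2]_t=\pm\frac12\prod_{i\ge3}\sin X^i_t\,dt$, and the product is nonzero for almost every $t$. ∎

For $d\ge3$, part (b) shows that $\Sigma$ can remain undetermined even when every pair of coordinates is observed jointly.

## 4 Generic Models Are Determined by Their Coordinates

Put $Q=2d+2$. We attach to a model maps $\Phi_1,\dots,\Phi_d,\Psi$ from $[0,T]\times\mathbb R^d$ to $\mathbb R^Q$.

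In the class $\Theta$, let $v_j=\sum_i\Sigma^{ji}\partial_i$. Let $\operatorname{scal}$ and $\Delta$ be the scalar curvature and the Laplace–Beltrami operator of the metric $\Sigma_t^{-1}$. Put
$$\Phi_j=(v_j^kx_j)_{k=1}^Q,\qquad \Psi=(\Delta^{k-1}\operatorname{scal})_{k=1}^Q. \tag{3}$$

In the class $\Theta_\nabla$, let $q=\frac12(\Delta U+|\nabla U|^2)$ and use instead
$$\Phi_j=(\partial_j^kq)_{k=1}^Q,\qquad \Psi=(\Delta^{k-1}q)_{k=1}^Q. \tag{4}$$

We call a model *regular* if the maps (3) satisfy the following two conditions for every $t$. We call it *$\nabla$-regular* if the maps (4) do.

- **(R1)** Each $\Phi_j(t,\cdot)$ is an immersion.
- **(R2)** $\Psi(t,\cdot)$ is an immersion, and $\Psi(t,x)=\Psi(t,y)$ implies $x-y\in2\pi\mathbb Z^d$.

**Theorem 4.1.**

*(a) Let $\theta\in\Theta$ be regular and let $\tilde\theta\in\Theta$ be arbitrary. If $X^j$ and $\tilde X^j$ have the same law for each $j$, then $\tilde\theta=\theta$.*

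*(b) The same holds if $\theta\in\Theta_\nabla$ is $\nabla$-regular and $\tilde\theta\in\Theta_\nabla$ is arbitrary.*

*(c) The regular models are open and dense in $\Theta_{\rm per}$. They contain dense $G_\delta$ subsets of $\Theta$ and of $\Theta_{\rm aut}$. The $\nabla$-regular models contain a dense $G_\delta$ subset of $\Theta_\nabla$.*

The proof needs some terminology and three lemmas. Fix $j$ and one of the classes $\Theta$ or $\Theta_\nabla$.

A *word* is a noncommutative real polynomial in the letters $\mathcal L$, $\cos x_j$ and $\sin x_j$. Each model turns a word into a differential operator. In the class $\Theta_\nabla$ these operators act on functions of $x$ alone, so that $\mathcal L=L$.

A *multiplier* is a word that acts as multiplication by a function in every model of the class. This function depends on the model and is bounded. By (2), multipliers are closed under sums, products and $\Gamma$.

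A *bracket* is a multiplier obtained from $\cos x_j$ and $\sin x_j$ by iterating $\Gamma$. By the Leibniz rule, polynomials in brackets are closed under $\Gamma$.

The components of $\Phi_j$ in (3) are polynomials in brackets, because
$$v_jx_j=\Gamma(\cos x_j,\cos x_j)+\Gamma(\sin x_j,\sin x_j),$$
$$v_jf=\cos x_j\,\Gamma(\sin x_j,f)-\sin x_j\,\Gamma(\cos x_j,f).$$

In $\Theta_\nabla$, direct computation gives
$$L=e^{-U}(\tfrac12\Delta-q)e^U,\qquad A:=\cos x_j\,[L,\sin x_j]-\sin x_j\,[L,\cos x_j]=e^{-U}\partial_je^U. \tag{5}$$
Hence $[L,A]=\partial_jq$, and $[A,f]=\partial_jf$ for functions $f$. So the components of $\Phi_j$ in (4) are multipliers.

**Lemma 4.2.** *Suppose that $X^j$ has the same law in two models of the class. Then for all multipliers $\varphi_1,\dots,\varphi_m$ and times $s_1,\dots,s_m$, the vector $(\varphi_l(s_l,X_{s_l}))_{l\le m}$ has the same law in both models.*

*Proof.* For $f_l\in\{1,\cos x_j,\sin x_j\}$, consider
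$$(S_{h_1}f_1S_{h_2}f_2\cdots S_{h_\ell}f_\ell\,1)(0,0)=\mathbb E\Big[\prod_lf_l(X_{h_1+\dots+h_l})\Big].$$
This quantity is the same in both models. By (F1), it is smooth on the simplex $\{h_l\ge0,\ \sum h_l\le T\}$, and differentiating in $h_l$ inserts $\mathcal L$ after $S_{h_l}$.

Differentiating and setting some of the $h_l$ to zero shows that $(S_{h_1}w_1\cdots S_{h_m}w_m1)(0,0)$ is the same in both models, for all words $w_l$. For multipliers, these numbers are the mixed moments of the vector in the statement. The vector is bounded, so its moments determine its law. ∎

**Lemma 4.3.** *There are a multiplier $\rho_j$ and a vector $H_j$ of multipliers such that, in every model of the class,*
$$\rho_j\Psi=H_j,$$
*and $\rho_j(t,x)>0$ wherever $\Phi_j(t,\cdot)$ is immersive. In the class $\Theta$, both are polynomials in brackets.*

*Proof.* Choose $d$ components $y^1,\dots,y^d$ of $\Phi_j$. Put $g^{ab}=\Gamma(y^a,y^b)$ and $J=\det(g^{ab})\ge0$. On the set $\{J>0\}$, the $y^a$ are local coordinates. In these coordinates the metric is the inverse matrix $(g_{ab})$, and
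$$\frac{\partial f}{\partial y^a}=\sum_bg_{ab}\,\Gamma(y^b,f). \tag{6}$$

Call a function *rational* if it equals $\varphi/J^r$ on $\{J>0\}$, for a multiplier $\varphi$ and an integer $r$ that do not depend on the model. By Cramer's rule and (6), the rational functions form an algebra that contains $g_{ab}$ and is closed under $\partial/\partial y^a$. This algebra therefore contains the Christoffel symbols and $\operatorname{scal}$, and it is closed under $\Delta$. So the components of $\Psi$ in (3) are rational, and their numerators are polynomials in brackets.

For (4) it remains to show that $q$ is rational. Consider the operators $J^{-r}w$ on $\{J>0\}$, where $w$ is a word. They form an algebra, since
$$LJ^{-1}=J^{-1}L-J^{-2}[L,J]+J^{-3}\Gamma(J,J).$$
This algebra contains the rational function $\Delta y^a$. By (5), it therefore contains
$$[L,y^a]-\tfrac12\Delta y^a=e^{-U}\,\Gamma(y^a,\cdot)\,e^U.$$
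By (6) and the identity $\Delta=\sum g^{ab}\partial_{y^a}\partial_{y^b}+\sum(\Delta y^a)\partial_{y^a}$, it contains $e^{-U}\Delta e^U$. Hence it contains $q=\frac12e^{-U}\Delta e^U-L$.

Thus $J^rq=w$ on $\{J>0\}$, for a word $w$ that does not depend on $U$. The identity $J^{r+1}q=Jw$ then holds everywhere. So $Jw$ is a multiplier and $q$ is rational.

In both classes we have found an $r$ such that $J^r\Psi$ equals a vector of multipliers on $\{J>0\}$. After one more multiplication by $J$, the equality holds everywhere. Summing these identities over all choices of $y^1,\dots,y^d$ gives $\rho_j$ and $H_j$. ∎

For the last lemma, let $E$ be a closed ball in $\mathbb R^d$ or the torus. Let $V$ be a finite-dimensional space of smooth functions that realises arbitrary jets, of a sufficiently high fixed order, at any two distinct points near $E$. For a ball we take polynomials times a cutoff, and for the torus trigonometric polynomials.

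**Lemma 4.4.** *Let $n_1<\dots<n_Q$. For $w$ near $0$ in $V$, let $F^w_k(t,x)$ be a smooth function of $t$, $x$ and the $n_k$-jet of $w$ at $x$. Suppose that at every $(w,t,x)$, the linearisation of $F_k$ in $w$ has a symbol of order $n_k$ that is a nonzero polynomial. Then for almost every such $w$, the map $F^w(t,\cdot)$ is an injective immersion on $E$ for all $t$.*

*Proof.* Let $x\ne y$. For each $k$, choose a variation of $w$ whose jet at $y$ vanishes, and whose jet at $x$ starts with a term of degree $n_k$ not annihilated by the leading part of the linearisation. To first order, this variation changes $F_k(t,x)$. It changes neither $F_l(t,x)$ for $l<k$ nor $F(t,y)$.

Therefore $(w,t,x,y)\mapsto F^w(t,x)-F^w(t,y)$ is a submersion. Its zero set has dimension $\dim V+2d+1-Q<\dim V$, so it projects to a null subset of $V$.

For a unit vector $\nu$, the linearisation of $\nu\cdot\nabla F_k$ has a nonzero symbol of order $n_k+1$. The same argument then applies to $(w,t,x,\nu)\mapsto\nu\cdot\nabla F^w(t,x)$, where $(t,x,\nu)$ ranges over a set of dimension $2d$. ∎

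*Proof of Theorem 4.1.* (a), (b). By (R1), $\rho_j(t,X_t)>0$. By Lemma 4.2, also $\tilde\rho_j(t,\tilde X_t)>0$ almost surely. Lemmas 4.2 and 4.3 now show that, for each $j$, the processes
$$\big(X^j_t \bmod 2\pi,\ \Psi(t,X_t)\big)\quad\text{and}\quad\big(\tilde X^j_t \bmod 2\pi,\ \tilde\Psi(t,\tilde X_t)\big) \tag{7}$$
have the same finite-dimensional distributions.

By (R2), there is a Borel map $G_t:\mathbb R^Q\to\mathbb T^d$ with $G_t(\Psi(t,x))=x \bmod 2\pi$. By (7), the $j$-th component of this identity carries over to $\tilde X$. Since this holds for every $j$,
$$\tilde X_t \bmod 2\pi=G_t\big(\tilde\Psi(t,\tilde X_t)\big)\quad\text{almost surely}.$$

Applying (7) once more, we see that $X$ and $\tilde X$ have the same law modulo $2\pi$. Both are continuous and start at $0$, so they have the same law. Since $X_t$ has full support for $t>0$, their continuous coefficients coincide.

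(c) We apply Lemma 4.4 to each map separately, with the following perturbations.

| Map | Perturbation | Symbol of the $k$-th component, up to a nonzero factor |
|---|---|---|
| $\Phi_j$ in (3) | $\Sigma+w\,e_je_j^\top$ | $(e_j^\top\Sigma\xi)^{k-1}$ |
| $\Psi$ in (3) | $e^{-2w}\Sigma$ | $(\xi^\top\Sigma\xi)^k$ |
| $\Phi_j$ in (4) | $U+w$ | $\xi_j^k\,\xi^\top\xi$ |
| $\Psi$ in (4) | $U+w$ | $(\xi^\top\xi)^k$ |

The second row uses that the conformal linearisation of $\operatorname{scal}$ is $-2(d-1)\Delta-2\operatorname{scal}$.

For fixed $E$, the models for which a given map is an injective immersion on $E$ at all times are therefore dense. They also form an open set, by compactness. Intersecting over the $d+1$ maps and over balls of integer radius gives the $G_\delta$ statements.

For $\Theta_{\rm per}$, take $E=\mathbb T^d$. Conditions (R1) and (R2) are then themselves open. ∎

**Remark 4.5.** The Markov property of the competing model is essential. Take $d$ independent copies of $X$ and keep the $j$-th coordinate of the $j$-th copy. The result is an Itô process with the same coordinate laws as $X$ and with independent coordinates.

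## 5 A Logarithmic Lower Bound

For $\theta_0\in\Theta_{\rm per}$ and $r_0>0$, put
$$\mathcal B=\{\theta\in\Theta_{\rm per}:\|\theta-\theta_0\|_\beta\le r_0\}.$$

**Theorem 5.1.** *Let Assumptions 1 and 2(i) hold. For all $\theta_0$, $r_0$ and $\beta$, there is a $c>0$ such that, for large $N$,*
$$\mathcal R_N(\mathcal B)\ge c\,(\log N)^{-\beta-3}.$$
*The same holds for balls in $\Theta$.*

The proof rests on the following estimate, which we obtain by shifting the missing coordinate into the complex plane.

**Lemma 5.2.** *Let $\theta$ be the convolution in $x$ of a model with a Gaussian density. There are $C,c>0$ with the following property. Let $|F|\le1$ be a function of $X_{t_1},\dots,X_{t_n}$, at fixed times, that does not depend on the $i$-th coordinates. Then for every $k\in\mathbb R^d$ with $k_i\geq0$,*
$$\big|\mathbb E[F\,e^{\mathrm ik\cdot X_T}]\big|\le C^{n+1}e^{-ck_i}.$$

*Proof.* For real $a$, the process $X_t-ate_i$ starts at $0$ and gives the same value of $F$ as $X$ does. Its coefficients are
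$$\mu_t(x+ate_i)-ae_i\qquad\text{and}\qquad\Sigma_t(x+ate_i).$$
Let $p^a$ be its transition density. With $t_0=0$, $z_0=0$ and $t_{n+1}=T$,
$$\mathbb E[Fe^{\mathrm ik\cdot X_T}]=e^{\mathrm ik_iaT}\int F(z_1,\dots,z_n)\,e^{\mathrm ik\cdot z_{n+1}}\prod_{l=0}^np^a_{t_l,t_{l+1}}(z_l,z_{l+1})\,dz. \tag{8}$$
If $t_n=T$, the last kernel is a Dirac mass.

The coefficients are entire functions of $a$. On a small complex disc $|a|\le 2a_0$, they satisfy (F3) with common bounds. Each term of the parametrix series is holomorphic in $a$, and hence so is $p^a$.

By the Gaussian bound, the integral in (8) is holomorphic on the disc and bounded there by $C^{n+1}$. So (8) remains true for complex $a$. Take $a=\mathrm ia_0$. ∎

*Proof of Theorem 5.1.* Convolve $\theta_0$ with a narrow Gaussian to obtain a model $\theta$ with $\|\theta-\theta_0\|_\beta\le r_0/2$. For a large integer $\kappa$, put $k=\kappa(1,\dots,1)$ and
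$$f(x)=\cos(k\cdot x)-\mathbb E[\cos(k\cdot X_T)],\qquad h(t,\cdot)=1+\varepsilon P_{t,T}f,\qquad\varepsilon=c_1\kappa^{-\beta-1}.$$

By (F1) and the backward equation, $\|h-1\|_{\beta+1}\le Cc_1$. For small $c_1$, the model
$$\tilde\theta=(\mu+\Sigma\nabla\log h,\ \Sigma)$$
therefore lies in $\mathcal B$. Its path law has density $1+\varepsilon f(X_T)$ with respect to that of $\theta$.

*The training sets are close.* Condition on the times and the mask. Some coordinate is missing, so Lemma 5.2 applies. The laws of one sample under $\theta$ and $\tilde\theta$ are thus at total variation distance at most
$$2\,\mathbb E\big[\min(1,C^{n+1}e^{-c\kappa})\big]\le C'e^{-c'\kappa}.$$
Here we used Assumption 2(i) and the bound $\min(1,x)\le x^\eta$ for a small $\eta>0$. Choose $\kappa=\lceil C''\log N\rceil$, so that the two training sets are at distance at most $1/2$.

*The path laws are far apart.* For a small fixed $\tau>0$, the functional
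$$x\mapsto\int_{T-\tau/\kappa^2}^T\cos(k\cdot x_t)\,dt$$
is $\sqrt{d\tau}$-Lipschitz on $L^2$. Its expectations under the two models differ by
$$\varepsilon\int_{T-\tau/\kappa^2}^T\operatorname{Cov}\big(\cos(k\cdot X_t),\cos(k\cdot X_T)\big)\,dt.$$

The covariance is within $C\sqrt\tau$ of $\operatorname{Var}(\cos(k\cdot X_T))$. By the Riemann–Lebesgue lemma, this variance tends to $1/2$ as $\kappa\to\infty$. Hence the two path laws are at $\mathcal W$-distance at least $c\varepsilon\kappa^{-2}$, which is of order $(\log N)^{-\beta-3}$.

By Le Cam's two-point argument, every method has expected error at least a quarter of this distance under one of the two models. ∎

## 6 A Generator That Nearly Attains the Bound

**Theorem 6.1.** *There is a $\beta_0=\beta_0(d)$ with the following property. Let Assumptions 1 and 2(ii) hold, let $\beta>\beta_0$, and let $\theta_0\in\Theta_{\rm per}$ be regular. If $r_0$ is small enough, then for large $N$,*
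$$\mathcal R_N(\mathcal B)\le C\,(\log N)^{-\beta+\beta_0}.$$
*The bound is attained by sampling from (1) with estimated coefficients $\hat\theta\in\mathcal B$.*

The proof makes Section 4 quantitative. All constants below are uniform over $\mathcal B$ and over time.

Let $\Xi_j$ be the vector consisting of $\cos x_j$, $\sin x_j$ and the brackets that occur in $\rho_j$ and $H_j$. We rescale these brackets by constants, so that all components are bounded by $1$ on $\mathcal B$. The length $D$ of $\Xi_j$ depends only on $d$. So does the largest number $r$ of symbols $\Gamma$ in one component.

Put $s=\beta-\beta_1$. Here $\beta_1(d)$ is chosen so that $\Xi_j$, $\mathcal L\Xi_j$, $\Gamma(\Xi_j,\Xi_j)$ and $\Psi$ have bounded $x$-derivatives up to order $s$. We take $\beta_0\ge\beta_1+D+1$ so large that (F1) and (F2) hold uniformly up to order $R=2r+2$, and that $\mathcal L^2(g\circ\Xi_j)$ is uniformly bounded for each smooth $g$.

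For small $r_0$ the following three statements hold.

- **(P1)** We have $\rho_j\ge c>0$ on $\mathcal B$. Hence $\Psi=\Lambda_j(\Xi_j)$, for a smooth map $\Lambda_j$ that does not depend on the model.
- **(P2)** For $\theta\in\mathcal B$, the map $\Psi(t,\cdot)$ has a left inverse $G_t$ with values in $\mathbb T^d$. It is $C^s$-bounded on a fixed neighbourhood of the images of all maps $\tilde\Psi(t,\cdot)$ with $\tilde\theta\in\mathcal B$. Moreover, $\operatorname{dist}(G_t(\tilde\Psi(t,x)),x)\le1/2$.
- **(P3)** Every $f\in C^s(\mathbb T^d)$ can be written as $F\circ\Xi_j(t,\cdot)$, where $F$ is $2\pi$-periodic on $\mathbb R^D$ and $\|F\|_{C^s}\le C\|f\|_{C^s}$.

Statement (P1) follows from (R1) and compactness.

For (P2), note that by (R2) the map $\Psi(t,\cdot)$ of $\theta_0$ embeds the torus. Let $\pi_t$ be the projection from a tubular neighbourhood of its image back to $\mathbb T^d$. For $\theta\in\mathcal B$, the map $\pi_t\circ\Psi(t,\cdot)$ is $C^1$-close to the identity, and we put $G_t=(\pi_t\circ\Psi(t,\cdot))^{-1}\circ\pi_t$.

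For (P3), multiply $f\circ G_t\circ\Lambda_j$ by cutoffs and extend it periodically. This construction is linear in $f$ and measurable in $t$.

Write $Y^j_t=\Xi_j(t,X_t)$. We will estimate the quantities
$$\chi_j(t,t',k,k')=\mathbb E\big[e^{\mathrm ik\cdot Y^j_t+\mathrm ik'\cdot Y^j_{t'}}\big],\qquad k,k'\in\{-m,\dots,m\}^D. \tag{9}$$

**Lemma 6.2.** *For large $m$ and each quantity $\chi$ in (9), there is a function $\hat\chi$ of one training sample such that*
$$|\hat\chi|\le e^{Cm\log^2m}\qquad\text{and}\qquad|\mathbb E[\hat\chi]-\chi|\le m^{-4\beta}\quad\text{for all }\theta\in\mathcal B.$$

*Proof.* Put $\delta=m^{-10\beta}$, $h=\delta^R$ and $\gamma=h^{2r+1}$.

Let $\xi$ be a function of the path of $X^j$ on a window $[t,t+w]$. We say that $\xi$ *imitates* a function $u$ with error $\eta$ if, for all $x$ and all bounded Borel $f$,
$$\big|\mathbb E[(\xi-u(t,X_t))f(X_{t+w})\mid X_t=x]\big|\le\eta\|f\|_\infty .$$
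By the Markov property, the window can be lengthened without increasing the error.

Suppose that $\xi_1,\dots,\xi_\ell$ imitate functions $|u_l|\le1$ with error $\eta$, on non-overlapping windows that start at times $s_l$. Each $\xi_l$ then defines an operator on bounded functions that is within $\eta$ of a contraction. Replacing $\prod_l\xi_l$ by $\prod_lu_l(s_l,X_{s_l})$ in an expectation of the above form therefore costs at most
$$\big((1+\eta)^\ell-1\big)\|f\|_\infty. \tag{10}$$

*Step 1: brackets.* Let $\varphi$ be a component of $\Xi_j$ that contains $r'\le r$ symbols $\Gamma$. Write it as a nested commutator by (2), and replace each $\mathcal L$ by $\mathcal L_h=(S_h-I)/h$. Call the resulting operator $\varphi_h$.

By (F1), $\mathcal L_h$ is bounded from $C^{l+2}$ to $C^l$, and $\mathcal L_h-\mathcal L$ has norm $O(h)$ from $C^{l+4}$ to $C^l$. Replacing one letter at a time gives
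$$\|\varphi_hu-\varphi u\|_\infty\le Ch\|u\|_{C^R}.$$

The identity operator drops out of every commutator. Thus $\varphi_h$ is $h^{-r'}$ times a fixed linear combination of products, each of which contains exactly $r'$ factors $S_h$. For $u=u(x)$ this means
$$\varphi_hu(t,x)=\mathbb E[\xi\,u(X_{t+r'h})\mid X_t=x].$$
Here $\xi$ is $h^{-r'}$ times a trigonometric polynomial in $X^j_t,X^j_{t+h},\dots,X^j_{t+r'h}$, and this polynomial does not depend on the model.

Take $u=P_{t+r'h,t+\delta}f$. By (F2), $\|u\|_{C^R}\le C\delta^{-R/2}\|f\|_\infty$. Also $|u-P_{t,t+\delta}f|\le Ch\|u\|_{C^2}$. So $\xi$ imitates $\varphi$ on $[t,t+\delta]$ with error $Ch\delta^{-R/2}\le C\sqrt\delta$.

This remains true if each evaluation time is delayed by at most $\gamma$. Indeed, such delays change $\xi$ by at most $Ch^{-r}\sqrt\gamma\le C\sqrt\delta$ in conditional $L^1$.

*Step 2: exponentials.* Let $\ell_0=\lceil\log(1/\delta)\rceil$. Let $\xi_1,\dots,\xi_{\ell_0}$ be the statistics of Step 1 on consecutive windows.

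By (10) and the $L^1$-Hölder continuity of $t\mapsto\varphi(t,X_t)$, the product $\xi_1\cdots\xi_\ell$ imitates $\varphi^\ell$ with error $C\ell^{3/2}\sqrt\delta$. Hence
$$\sum_{\ell=0}^{\ell_0}\frac{(\pm\mathrm i)^\ell}{\ell!}\,\xi_1\cdots\xi_\ell$$
imitates $e^{\pm\mathrm i\varphi}$ with error $C\sqrt\delta$, on a window of length $\ell_0\delta$. This statistic is bounded by $e^{C\log^2m}$.

*Step 3: products.* The integrand in (9) is a product of at most $2Dm$ factors $e^{\pm\mathrm i\varphi}$. Move their times by at most $Cm\ell_0\delta$, so that their windows lie in $[0,T]$ and do not overlap. Then replace each factor by the statistic of Step 2.

By (10), the expectation changes in total by at most $Cm\sqrt{m\ell_0\delta}\le m^{-4\beta}$. The resulting statistic is bounded by $e^{Cm\log^2m}$.

It can be computed from a sample whenever $M_j=1$ and at most $Cm\log m$ prescribed disjoint intervals of length $\gamma$ each contain an observation time. This event is independent of $X$. By Assumption 2(ii), it has probability at least $e^{-Cm\log^2m}$. Let $\hat\chi$ be the statistic divided by that probability on this event, and zero otherwise. ∎

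**Lemma 6.3.** *Let $\theta,\tilde\theta\in\mathcal B$, and suppose that all quantities (9) differ by at most $Cm^{-4\beta}$ between the two models. Then*
$$\mathcal W(\operatorname{Law}(X),\operatorname{Law}(\tilde X))\le C'\zeta,\qquad\text{where }\zeta=m^{D-s}.$$

*Proof.* Note that $m^{-4\beta}\le\zeta^4$. Below, $\|\cdot\|$ is the $L^2$ norm of a random variable.

Let $F$ be periodic and $C^s$-bounded on $\mathbb R^D$. Write $F^m$ for its Fourier sum over $|k|_\infty\le m/2$. Then $\|F-F^m\|_\infty\le C\zeta$, and the Fourier coefficients of $F^m$ have bounded $\ell^1$ norm. Applying the hypothesis to $|F^m|^2$ gives
$$\big|\,\|F(Y^j_t)\|-\|F(\tilde Y^j_t)\|\,\big|\le C\zeta. \tag{11}$$

*Step 1: matching the coordinates.* Let $G_t$ be the left inverse belonging to $\theta$. By (P1) and (P2), the expression $e^{\mathrm ix_j}-e^{\mathrm iG_{t,j}(\Psi)}$ is the same $C^s$-bounded function of $\Xi_j$ in both models. It vanishes under $\theta$. Using (11) for each $j$, we obtain
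$$\big\|\operatorname{dist}\big(\tilde X_t,\ G_t(\tilde\Psi(t,\tilde X_t))\big)\big\|\le C\zeta. \tag{12}$$

*Step 2: the dynamics seen from one coordinate.* Write $Y=Y^1$. By (P3), there are $C^s$-bounded functions $b_t$ and $a_t=a_t^\top$ with
$$b_t(\Xi_1)=\mathcal L\Xi_1,\qquad a_t(\Xi_1)=\Gamma(\Xi_1,\Xi_1).$$
These are the drift and the diffusion matrix of $Y$. Define $\tilde b_t$ and $\tilde a_t$ in the same way.

Fix $k\in\mathbb Z^D$ with $|k|_1\le2$, and put
$$g(y)=e^{\mathrm ik\cdot y},\qquad B=(\mathrm ik\cdot b_t-\tfrac12k^\top a_tk)\,g,\qquad p=B^m-\tilde B^m.$$
For $h=\zeta^2$ and $t\le T-h$, Itô's formula gives
$$h^{-1}\,\mathbb E\big[\bar p(Y_t)\,(g(Y_{t+h})-g(Y_t))\big]=\mathbb E[(\bar pB)(Y_t)]+O(h).$$
The same identity holds for $\tilde\theta$. By hypothesis, the two left-hand sides differ by $O(\zeta^4/h)$. Hence
$$\mathbb E[(\bar pB)(Y_t)]=\mathbb E[(\bar p\tilde B)(\tilde Y_t)]+O(\zeta^2).$$

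Replace $B$ and $\tilde B$ by $B^m$ and $\tilde B^m$. Since $\|p(\tilde Y_t)\|\le\|p(Y_t)\|+C\zeta$ by hypothesis, this costs $O(\zeta\|p(Y_t)\|+\zeta^2)$. Then replace $\tilde Y_t$ by $Y_t$ on the right, which costs $O(\zeta^4)$. We arrive at
$$\|p(Y_t)\|^2\le C\big(\zeta\|p(Y_t)\|+\zeta^2\big),$$
so $\|p(Y_t)\|\le C\zeta$. Varying $k$ yields
$$\|(b_t-\tilde b_t)(Y_t)\|+\|(a_t-\tilde a_t)(Y_t)\|\le C\zeta\qquad\text{for }t\le T-\zeta^2. \tag{13}$$

*Step 3: coupling.* By (P1) and (P2), $\Xi_1$ is uniformly immersive. So the eigenvalues of $a_t(Y_t)$ and $\tilde a_t(\tilde Y_t)$ lie in $\{0\}\cup[c,C]$.

Let $\omega$ be a Lipschitz function that equals the square root on this set. It acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Thus $Y$ and $\tilde Y$ are weak solutions of SDEs on $\mathbb R^D$ with the Lipschitz coefficients $(b,\omega(a))$ and $(\tilde b,\omega(\tilde a))$.

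Drive both equations by the same Brownian motion. The hypothesis at $t=0$ gives $|Y_0-\tilde Y_0|\le C\zeta$. By (13) and the inequalities of Doob and Gronwall,
$$\mathbb E\Big[\sup_{t\le T}|Y_t-\tilde Y_t|^2\Big]\le C\zeta^2.$$

The paths $X$ and $\tilde X$ are recovered from $Y$ and $\tilde Y$ by their left inverses and by continuous lifting from the torus. So this also couples $X$ and $\tilde X$. On the torus,
$$\operatorname{dist}(X_t,\tilde X_t)\le C|Y_t-\tilde Y_t|+\operatorname{dist}\big(G_t(\tilde\Psi(t,\tilde X_t)),\tilde X_t\big).$$
By (12), the right-hand side is $O(\zeta)$ in $L^2$.

By (P2), it is also at most $1$ for all $t$, outside an event of probability $O(\zeta^2)$. Off that event, the torus distance equals $|X_t-\tilde X_t|$, because both paths are continuous and start at $0$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\zeta)$ to the expected distance of the paths. ∎

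*Proof of Theorem 6.1.* Take $m=\lfloor\log N/(\log\log N)^3\rfloor$. Restrict $t$ and $t'$ in (9) to a grid of mesh $m^{-10\beta}$. This leaves at most $m^C$ quantities, and rounding the times to the grid changes (9) by $O(m^{-4\beta})$.

The statistics of Lemma 6.2 are bounded by $N^{o(1)}$. By Chebyshev's inequality and a union bound, with probability at least $1-N^{-1/2}$ all their empirical means are within $2m^{-4\beta}$ of the true quantities.

Fix a sequence in $\mathcal B$ that is dense with respect to these finitely many quantities. Let $\hat\theta$ be its first element whose quantities are all within $3m^{-4\beta}$ of the empirical means. If there is none, put $\hat\theta=\theta_0$.

On the above event, Lemma 6.3 bounds the error by $Cm^{D-s}$. Off that event, the error is bounded by a constant. Hence
$$\mathcal R_N(\mathcal B)\le Cm^{-\beta+\beta_1+D}+CN^{-1/2}\le C(\log N)^{-\beta+\beta_0}.\qquad∎$$
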